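# On the complexity of separating facets of maximum depth

Claude

*Autonomous unpublished manuscript*

**Abstract** The depth of a cut is the Euclidean distance between its hyperplane and the point it separates. For cover inequalities, maximizing the depth is known to be only weakly NP-hard, like maximizing the violation. We show that the two criteria part ways for facets, and we determine by how much. Given a 0-1 knapsack polytope with $n$ items and a point of its linear relaxation, a most violated facet can be found in pseudopolynomial time. We prove that, for every fixed $\eta>0$, a deepest facet is strongly NP-hard to approximate within $n^{1/2-\eta}$, and we give a pseudopolynomial-time algorithm with ratio $O(n^{1/2+\eta})$. If cuts are normalized by the $\ell$-norm, for a fixed positive integer $\ell$, the threshold exponent is $1/\ell$. With weights in binary, the exact Euclidean problem is $\Sigma_2^p$-complete. Finally, for the blossom inequalities of the matching polytope and the subtour inequalities of the forest polytope, both separable in polynomial time, a deepest cut is NP-hard to approximate within $|V|^{1/2-\eta}$, while a most violated facet achieves ratio $O(|V|^{1/2})$.

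**Keywords** Knapsack Polytope · Cut Depth · Facet Separation · Approximation Algorithms · Polynomial Hierarchy · Blossom Inequalities

## 1 Introduction

Branch-and-cut solvers rank cuts by, among other things, their *depth* (or *efficacy*), which is the violation divided by the Euclidean norm of the coefficient vector [1, 2, 13]. They also favor cuts that define facets. Catanzaro, Coniglio and Furini [7] studied the exact maximization of the depth over cover inequalities. They solved this problem by dynamic programming in pseudopolynomial time, which places it in the same class as ordinary cover separation [18], and they proposed extending the study to other families, such as clique inequalities and $\{0,\frac12\}$-cuts. Behind their work lies a general question: if we can find a most violated cut, can we also find a deepest one?

We answer this question for the strongest cuts that a knapsack constraint provides, the facets of its convex hull. A most violated facet can be found with polynomially many calls to a knapsack solver [14] (see [4, 17] for practical methods). Our main result is that, for the deepest facet, the approximation threshold of pseudopolynomial-time algorithms is $n^{1/2}$, up to a factor $n^{\eta}$ and unless P = NP. The algorithm is in Section 4 and the lower bound in Section 5. A second result (Section 6) is that, with weights in binary, the exact problem is $\Sigma_2^p$-complete. Hence polynomially many calls to an exact knapsack solver do not suffice unless the polynomial hierarchy collapses. A third result (Section 7) is a tight inapproximability bound for deepest blossom and subtour inequalities. Blossom inequalities are the $\{0,\frac12\}$-cuts of the degree constraints, so the extension proposed in [7] is NP-hard already in this classical polynomially separable case.

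Earlier hardness results on knapsack cuts concern the existence of a violated member of a subfamily [12, 15, 18], the computation of lifting coefficients [9], and the recognition of facets [8]. They do not distinguish depth from violation. Maximizing the depth over *all* valid inequalities is a convex projection problem, whose solution need not be a facet. Cadoux [5] decomposes such a cut into facets, and Conforti and Wolsey [10] obtain facets from linear normalizations, but neither method is claimed to return a deepest facet. Hardness results of a polar flavor, on choosing a best augmenting direction in a linear program, appear in [11]. To our knowledge, the complexity of the problems studied here was not known.

## 2 On maximum-violation and maximum-depth facets

Let $N=\{1,\dots,n\}$ with $n\ge2$, let $w_1,\dots,w_n$ and $c$ be integers with $1\le w_j\le c$, and let

$$P:=\operatorname{conv}\{x\in\{0,1\}^n: wx\le c\}.$$

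We identify sets with their characteristic vectors and write $a(X):=\sum_{j\in X}a_j$. A set $X$ is *feasible* if $w(X)\le c$. The pair $(a,b)$ denotes the inequality $ax\le b$, and a feasible set $X$ is *tight* for it if $a(X)=b$. By a *facet* we mean a facet-defining inequality. It is *nontrivial* if it is not one of the bounds $x_j\ge0$, $x_j\le1$. As $P$ is full-dimensional and down-monotone, every facet other than $x_j\ge 0$ has $a\ge0$ and $b>0$.

Throughout, the point to be separated is a rational $y\in[0,1]^n$ with $wy\le c$. Only nontrivial facets can be violated by it. For a positive integer $\ell$, or $\ell=\infty$, the *$\ell$-depth* of $(a,b)$ is

$$d_\ell(a,b):=\frac{ay-b}{\|a\|_\ell}.$$

For a violated inequality, this is the distance from $y$ to the hyperplane in the norm dual to $\|\cdot\|_\ell$ [19]. The usual depth is $d_2$.

**Maximum-Depth Facet Separation Problem (MD-FSP$_\ell$).** Given $w$, $c$ and $y$, find a violated facet of $P$ of maximum $\ell$-depth, or assert that $y\in P$.

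An algorithm has *ratio* $\rho$ if, whenever $y\notin P$, it returns a facet whose $\ell$-depth is at least $1/\rho$ times the maximum. We use three standard facts.

**(F1)** For each nontrivial facet and each item $j$, some tight set contains $j$ and some tight set omits $j$. Otherwise the facet would lie in the hyperplane $x_j=0$ or $x_j=1$.

**(F2)** Let $(a,b)$ be valid, with $b>0$ and at least one tight set. Then there is a facet $(a',b)$ with $a'y\ge ay$ for which all tight sets of $(a,b)$ are tight. Indeed, by LP duality, $a$ is dominated by a convex combination of facets scaled to right-hand side $b$. Each of them has the required tight sets, and one of them has $a'y\ge ay$.

**(F3)** Let $p$ be a rational interior point of a 0/1 polytope. The maximum of $(ay-b)/(b-ap)$ over the valid inequalities with $a\neq0$ is attained by a facet, and such a facet can be found in polynomial time given an oracle for linear optimization over the polytope. For down-monotone polytopes, the same holds with $p=0$ over the inequalities with $b>0$. This is the equivalence of optimization and separation, applied to the polar or to the anti-blocker [14, Chapter 6].

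We call a facet given by (F3) with $p=0$ a *most violated facet*. For $P$, the oracle is the $O(nc)$ dynamic program, so the computation is pseudopolynomial. Every facet with $b=1$ has $a_j\le1$ for all $j$ and $a(N)\ge1$, so that $n^{1/\ell-1}\le\|a\|_\ell\le n^{1/\ell}$. A most violated facet therefore has ratio at most $n$.

## 3 On the nature of knapsack facets

In this section and the next, item $n$ is a heaviest item and $W:=w_n$. The following lemma shows that $a_n$ sets the scale of every nontrivial facet.

**Lemma 1** *Let $(a,b)$ be a nontrivial facet and let $X^*$ be a tight set containing $n$. Then:*

1. *$a(Q)\le(2w(Q)/W+1)\,a_n$ for every $Q\subseteq N\setminus X^*$;*
2. *$az\le b+(2t/W+5)\,a_n$ for every $t\ge0$ and $z\in[0,1]^n$ with $wz\le c+t$;*
3. *$\|a\|_\infty\le7a_n$, and in particular $a_n>0$.*

*Proof* (1) The next-fit rule splits $Q$ into at most $2w(Q)/W+1$ groups of weight at most $W$. Each group can replace item $n$ in $X^*$, so its coefficients sum to at most $a_n$.

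(2) The linear program $\max\{az: z\in[0,1]^n,\ wz\le c+t\}$ has an optimal solution with at most one fractional component. Rounding it up gives a set $X$ with $a(X)\ge az$ and $w(X)\le c+t+W$. Delete the items of $X\setminus X^*$ one at a time until the set becomes feasible. This happens at the latest when it is contained in $X^*$. The deleted items weigh at most $t+2W$, and part 1 gives the claim.

(3) Add item $j$ to a tight set that omits it, and apply part 2 with $t=W$. □

## 4 An approximation algorithm for the (MD-FSP$_\ell$)

By Lemma 1, it suffices to find a facet whose violation is large relative to $a_n$. We cannot simply normalize valid inequalities by $a_n=1$. When $y_n$ is small, the optimum may be an inequality that has not been fully lifted in $x_n$, and lifting it can increase $a_n$ greatly.

Call $\hat x\ge0$ an *anchor* if $\hat x+e_n\in P$. Every valid inequality satisfies

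$$b-a\hat x\ge a_n\quad\text{for every anchor }\hat x. \tag{1}$$

Each nontrivial facet attains equality in (1) at some anchor, but there are exponentially many candidates. We show that a polynomial list suffices if we are allowed to modify the inequality.

Fix an integer $q\ge1$ and let

$$K:=\lceil n^{1/q}\rceil,\qquad \Gamma:=8K^2(2q+13),\qquad \Lambda:=26+q\Gamma\,(3/2+\ln n).$$

Let $f_j:=\min\{y_j,1-y_j\}$. The list $\mathcal L$ of anchors is defined as follows.

*Case 1: $wf\ge2W$.* Let $r:=(2W/wf)\,f$. The list has one member, namely $y-r$ with its $n$-th component set to zero. This point lies in $\{z\in[0,1]^{N\setminus\{n\}}:wz\le c-2W\}$, and each vertex of that polytope rounds up to a set of weight at most $c-W$. Hence the point is an anchor.

*Case 2: $wf<2W$.* Let $I:=\{j\ne n:y_j>1/2\}$. For $h\in I$, let $H:=\{j\in I:w_j>w_h\}$ and

$$C_t:=\{j\in I\setminus\{h\}: w_h/K^{t}<w_j\le w_h/K^{t-1}\},\qquad t=1,\dots,q.$$

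Order each class $C_t$ by nondecreasing $y_j$. For every $h\in I$ and every choice of prefixes $Z'_t$ of the classes $C_t$, form

$$Z':=H\cup\{h\}\cup Z'_1\cup\dots\cup Z'_q,$$

and put $I\setminus Z'$ in $\mathcal L$ if its weight is at most $c-W$. Put the empty set in $\mathcal L$ as well.

In both cases, $|\mathcal L|\le(n+1)^{q+1}$.

**Lemma 2** *Let $(a,b)$ be a violated facet, scaled so that $a_n=1$. There are an anchor $\hat x\in\mathcal L$ and a valid inequality $(a',b')$ such that*

$$a'\ge0,\qquad b'\le n\Lambda,\qquad a'y-b'\ge ay-b,\qquad b'-a'\hat x\le\Lambda.$$

*Proof* By Lemma 1(3), $a_j\le7$ for all $j$, and so $b\le7n$. If $0\le r\le f$ and $wr\le2W$, then Lemma 1(2) applies to $y+r$ with $t=2W$. As $ay>b$, it gives $ar\le9$. In Case 1, we thus have $b-a\hat x\le10$, and we take $(a',b')=(a,b)$.

Consider Case 2. Here $af\le9$. Since $y\le I+f+e_n$ componentwise, and $I\le y+f$, we get

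$$a(I)\ge b-10,\qquad w(I)\le c+2W.$$

Let $X^*$ be a tight set containing $n$. Delete the items of $I\setminus X^*$ from $I$ one at a time until the remaining weight is at most $c-W$. This happens at the latest when the remainder is contained in $X^*\setminus\{n\}$. The set $Z$ of deleted items satisfies

$$w(Z)\le4W,\qquad a(Z)\le9,$$

where the second bound is Lemma 1(1). If $Z=I$, then $b\le19$, and we take $\hat x=0$ and $(a',b')=(a,b)$.

*Choice of the anchor.* Otherwise, let $h$ be a heaviest item of $I\setminus Z$, so that $H\subseteq Z$. Let $Z'_t$ be the shortest prefix of $C_t$ with $w(Z'_t)\ge w(Z\cap C_t)$. The items of $Z$ that lie neither in $H$ nor in a class weigh at most $w_h/n$ each, hence at most $w_h$ in total. As $h\in Z'\setminus Z$, we obtain $w(Z')\ge w(Z)$. Therefore $\hat x:=I\setminus Z'$ belongs to $\mathcal L$.

*Modification of the inequality.* The items of $Z'\setminus Z$ may have large coefficients. We shall lower them and compensate on $Z\setminus Z'$. For each class, let

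$$A^0_t:=(Z\cap C_t)\setminus Z'_t,\qquad B^0_t:=Z'_t\setminus Z.$$

Since the prefix is shortest, $w(B_t^0)$ exceeds $w(A_t^0)$ by at most the weight of one item of $C_t$. Weights within a class differ by a factor of at most $K$, so

$$|B^0_t|\le K(|A^0_t|+1).$$

Sort $B^0_t$ by nonincreasing coefficient. Let $s_t$ be the largest index $i$ for which the $i$-th coefficient is at least $\Gamma/i$, with $s_t=0$ if there is none. Let $B_t$ consist of the first $s_t$ items. By the choice of $s_t$,

$$a(B^0_t\setminus B_t)\le\Gamma(1+\ln n). \tag{2}$$

Call class $t$ *active* if $s_t>0$. For an active class, $s_t\ge\Gamma/7\ge2K$, and so $|A^0_t|\ge s_t/K-1\ge s_t/(2K)$. Choose $A_t\subseteq A^0_t$ with $|A_t|=\lceil s_t/(2K)\rceil\le s_t$, and let $\gamma_t:=\Gamma/(2s_t)$. Note that $a_j\ge2\gamma_t$ for all $j\in B_t$. Define $(a',b')$ by the identity

$$b'-a'x=b-ax+\sum_{t\text{ active}}\Big(\gamma_t\sum_{i\in A_t}(1-x_i)-\sum_{j\in B_t}(a_j-\gamma_t)(1-x_j)\Big). \tag{3}$$

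Thus $a'_i=a_i+\gamma_t$ on $A_t$, $a'_j=\gamma_t$ on $B_t$, and the other coefficients are unchanged. In particular, $a'\ge0$ and $b'\le7n+q\Gamma/2\le n\Lambda$.

*Violation.* The set $B_t$ lies in the prefix $Z'_t$ and $A_t$ lies outside it, so $1-y_j\ge1-y_i$ for $j\in B_t$ and $i\in A_t$. Moreover, $|A_t|\le|B_t|$ and $a_j-\gamma_t\ge\gamma_t$. Hence each term of the outer sum in (3) is nonpositive at $x=y$, and $a'y-b'\ge ay-b$.

*Slack at the anchor.* We have $A_t\subseteq I\setminus Z'$ and $B_t\subseteq Z'$. By (2) and (3),

$$b'-a'\hat x\le\big(b-a(I)\big)+a(Z)+a_h+q\Gamma(1+\ln n)+q\Gamma/2\le\Lambda.$$

*Validity.* Let $X$ be feasible. For the active classes, let $A'_t:=A_t\setminus X$ and $B'_t:=B_t\setminus X$, and let $B':=\bigcup_tB'_t$. By (3), we must show that

$$b-a(X)+\sum_{t\text{ active}}\gamma_t\big(|A'_t|+|B'_t|\big)\ge a(B'). \tag{4}$$

Suppose first that $|A'_t|+|B'_t|\ge|A_t|/(2K)$ for some active $t$. The corresponding term of the sum is at least $\gamma_ts_t/(4K^2)=2q+13$. Moreover, $w(B')\le w(Z)+qW\le(q+4)W$. Lemma 1(2), applied to $X\cup B'$, gives $a(X)+a(B')\le b+2q+13$, and (4) follows.

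Otherwise, every active class has $K|B'_t|<|A_t|/2<|A_t\cap X|$. Let $E_t$ consist of the $K|B'_t|$ items of $A_t\cap X$ with the smallest coefficients. Then $w(E_t)\ge w(B'_t)$. Since $a(A_t)\le a(Z)\le9$, we also have

$$a(E_t)\le K|B'_t|\,\frac{9}{|A_t|/2}\le\frac{36K^2}{s_t}\,|B'_t|\le\gamma_t|B'_t|.$$

The set $(X\cup B')\setminus\bigcup_tE_t$ is feasible. Applying $(a,b)$ to it yields (4). □

**Theorem 1** *For every fixed $\eta>0$ and every fixed $\ell\in\{1,2,\dots\}\cup\{\infty\}$, the (MD-FSP$_\ell$) can be approximated with ratio $O(n^{1/\ell+\eta})$ in time polynomial in $n$, $c$ and the encoding length of $y$.*

*Proof* The point $p^0:=\frac1{2n}\mathbf 1$ is interior to $P$. For each $\hat x\in\mathcal L$, apply (F3) with the interior point $p:=(1-\frac1n)\hat x+\frac1np^0$. Return the deepest violated facet found, or assert $y\in P$ if there is none.

Let $(a,b)$ be a deepest violated facet, scaled so that $a_n=1$, and let $d^*$ be its $\ell$-depth. Then $ay-b\ge d^*$. Take $\hat x$ and $(a',b')$ from Lemma 2. We have $b'-a'p\le\Lambda+b'/n\le2\Lambda$. Hence the facet $(\tilde a,\tilde b)$ computed for this anchor satisfies

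$$\frac{\tilde ay-\tilde b}{\tilde b-\tilde ap}\ge\frac{d^*}{2\Lambda}.$$

It is violated, and so it is nontrivial. By (1) and Lemma 1(3),

$$\tilde b-\tilde ap\ge\frac{\tilde a_n}2\ge\frac{\|\tilde a\|_\ell}{14\,n^{1/\ell}}.$$

The ratio is therefore at most $28\Lambda n^{1/\ell}$. Since $\Lambda=O(q^2n^{2/q}\log n)$, any fixed $q>2/\eta$ proves the theorem. □

## 5 A matching lower bound

Our knapsack reductions use weights on two slightly different scales. A similar device appears in [8, 9].

**Lemma 3** *Suppose that each item has a positive integer value $v_j$ and is either* regular*, with weight $\omega v_j$, or* light*, with weight $(\omega-1)v_j$. Let $r$ be an integer with $1\le r\le\omega-2$. A set has weight at most $\omega r$ if and only if its value is at most $r$. It has weight at most $(\omega-1)r$ if and only if either its value is at most $r-1$, or its value is $r$ and all its items are light.*

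*Proof* A set of value $v$ has weight between $(\omega-1)v$ and $\omega v$, and the lower bound is attained only if all its items are light. Now use $(\omega-1)(r+1)>\omega r$ and $\omega(r-1)\le(\omega-1)r$. □

The next lemma encodes Vertex Cover with a Sidon sequence, an idea used in [6] for a bilevel knapsack problem with unary data.

**Lemma 4** *The following problem is NP-hard, even if all numbers are polynomially bounded. The input consists of positive integers $u_1,\dots,u_m$, $\sigma$, $k\le m$ and an even $L$, such that $L\le u_j\le\sigma$ and $\sum_j(u_j-L)\le L/2$. The question is whether some set $Y$ of $k$ indices has no subset $Q$ with $u(Q)=\sigma$.*

*Proof* Take a graph with vertices $1,\dots,\nu$ and edge set $E$, and an integer $0\le\kappa<\nu$. Let $s_i:=i+2\nu i^2\le3\nu^3$. The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, and hence it determines $\{i,j\}$.

Let $m:=\nu+|E|$, $J:=13\nu^3$ and $L:=2mJ$. Introduce the number $L+s_i$ for each vertex $i$ and the number $L+J-s_i-s_j$ for each edge $ij$. Let $\sigma:=3L+J$ and $k:=m-\kappa$.

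A subset of sum $\sigma$ has three elements, whose excesses over $L$ add up to $J$. Without an edge number, the excesses add up to at most $9\nu^3$. With two or more, they add up to at least $14\nu^3$. So the subsets of sum $\sigma$ are exactly the triples formed by an edge and its two ends. In a set that meets all these triples, every edge can be replaced by one of its ends. Hence $\kappa$ numbers meet all the triples if and only if the graph has a vertex cover of size at most $\kappa$. □

**Theorem 2** *For every fixed positive integer $\ell$ and every fixed $0<\eta<1/\ell$, it is NP-hard to approximate the (MD-FSP$_\ell$) with ratio $n^{1/\ell-\eta}$, even if $c$ and the denominators of $y$ are bounded by a polynomial in $n$.*

*Proof* Take an instance of Lemma 4 and let $\omega:=\sigma+2$.

*The knapsack.* The set of *small* items is $S:=C\cup O$. Here $C$ consists of $\sigma+1$ regular items of value 1, and $O$ consists of $m$ light items of values $u_1,\dots,u_m$. Let

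$$\tau:=w(C)+(\omega-1)(kL+L/2),\qquad c:=3\,(w(S)+\tau).$$

For $Y\subseteq O$, we have $w(C\cup Y)\le\tau$ if and only if $|Y|\le k$. We add the following *large* items:

- an item $h$ of weight $c-\omega\sigma$;
- an item $g$ of weight $c-(\omega-1)\sigma$;
- $M$ *sentinels* of weight $c-\tau$ each, where $M$ is chosen below.

The set $S$ is feasible, and no feasible set contains two large items. Lemma 3 describes the sets of small items that fit together with $h$ or with $g$.

*The point.* Let $\varepsilon:=1/(4m\sigma)$. Define $z$ to be zero on the sentinels, and let

$$z_h:=1-\varepsilon,\qquad z_g:=\varepsilon,\qquad z_i:=\frac{\sigma(1-k\varepsilon)}{\sigma+1}\ \ (i\in C),\qquad z_j:=\frac{\varepsilon\sigma}{u_j}\ \ (j\in O).$$

The point $y$ is the midpoint of $z$ and the characteristic vector of $S$. It lies in $[0,1]^n$, and $wy\le c/2+w(S)\le c$.

For a valid inequality $(a,b)$ with $a\ge0$, let

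$$\lambda:=\frac{a(C)}{\sigma+1},\qquad s:=b-a_h-\sigma\lambda,\qquad \beta:=b-a_g\ge0.$$

Substitution gives

$$az-b=-(1-\varepsilon)s-\varepsilon\beta-(k-1)\varepsilon\sigma\lambda+\varepsilon\sigma\sum_{j\in O}\frac{a_j}{u_j}. \tag{5}$$

We shall need the bounds

$$s\ge0,\qquad \lambda\le a_i+s\ \ (i\in C),\qquad a_j\le u_j\lambda+s\ \ (j\in O). \tag{6}$$

The second follows from the feasibility of $\{h\}\cup C\setminus\{i\}$, and the first is its average over $i\in C$. The third follows by averaging over the feasible sets formed by $h$, $j$ and $\sigma-u_j$ items of $C$.

*Yes-instances.* Let $Y\subseteq O$ have $k$ items and no subset of value $\sigma$, and let $U:=\sigma+1+u(Y)\le(m+2)\sigma$. By Lemma 3, the inequality

$$\sum_{i\in C}x_i+\sum_{j\in Y}u_jx_j+(U-\sigma)x_h+(U-\sigma+1)x_g\le U$$

is valid. It has $\lambda=1$, $s=0$ and $\beta=\sigma-1$, so (5) equals $\varepsilon$. The sets $S$ and $C\cup Y$ are tight. In particular, the violation at $y$ is $\varepsilon/2$.

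By (F2), there is a facet with right-hand side $U$ and violation at least $\varepsilon/2$ for which $C\cup Y$ is tight. Any sentinel can be added to $C\cup Y$, so this facet has coefficient zero on all sentinels. Its other $n_0:=\sigma+m+3$ coefficients are at most $U$. Its $\ell$-depth is therefore at least $1/(2\Delta)$, where

$$\Delta:=4m(m+2)\sigma^2n_0.$$

*No-instances.* Let $(a,b)$ be a nontrivial facet, and let $T\subseteq S$ maximize $a(T)$ subject to $w(T)\le\tau$. By (F1), every sentinel has coefficient $\alpha:=b-a(T)$. Since $S$ is feasible, $\alpha\ge a(S\setminus T)$. We claim that $az-b\le\alpha$.

If $T$ omits an item of $C$, then $\lambda\le\alpha+s$ by (6). Also $a_j/u_j\le\lambda+s$ for all $j\in O$. Thus (5) is at most

$$-(1-\varepsilon)s+\varepsilon\sigma m(\alpha+2s)\le\alpha.$$

Otherwise, $C\subseteq T$. As $a\ge0$, we may assume that $T=C\cup Y$ with $|Y|=k$. The set $Y$ contains a subset $Q$ of value $\sigma$. Since $Q\cup\{g\}$ is feasible, $\beta\ge a(Q)$. Let $\chi_j$ be 1 if $j\in Q$ and 0 otherwise. The numbers $\sigma/u_j-\chi_j$ are nonnegative, so (6) gives

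$$\sigma\sum_{j\in Y}\frac{a_j}{u_j}-\beta\le\sum_{j\in Y}\Big(\frac\sigma{u_j}-\chi_j\Big)(u_j\lambda+s)\le(k-1)\sigma\lambda+k\sigma s.$$

The items of $O\setminus Y$ contribute at most $\varepsilon\sigma\,a(O\setminus Y)\le\alpha$ to (5). Hence (5) is at most $\alpha+(\varepsilon k\sigma-1+\varepsilon)s\le\alpha$, which proves the claim.

Since $a(S)\le b$, it follows that $ay-b\le\alpha/2$. So every violated facet has $\alpha>0$, norm at least $\alpha M^{1/\ell}$, and $\ell$-depth at most $1/(2M^{1/\ell})$.

*The gap.* Let $M:=(3\Delta)^{\lceil1/\eta\rceil}$, which is polynomially bounded. Then $n=n_0+M\le2M$, and

$$M^{1/\ell}/\Delta\ge3M^{1/\ell-\eta}>n^{1/\ell-\eta}.$$

An algorithm with the stated ratio would therefore distinguish the two cases. □

In this reduction, a yes-instance has a violated facet with at most $n_0$ nonzero coefficients. In a no-instance, every violated facet has at least $M$. This gives a by-product.

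**Corollary 1** *For every fixed $0<\eta<1$, finding a violated facet of $P$ with the fewest nonzero coefficients is strongly NP-hard to approximate with ratio $n^{1-\eta}$.*

## 6 The complexity of the exact problem

The decision version of the (MD-FSP$_2$) asks, for a given rational $\theta$, whether some violated facet has squared depth at least $\theta$. We start from the following known $\Sigma_2^p$-complete problem [3]: given integer vectors $\phi,\psi$ and an integer $t$, is there a binary vector $\xi$ such that $\phi\xi+\psi\zeta\ne t$ for all binary vectors $\zeta$?

**Lemma 5** *Given positive integers $u_1,\dots,u_m,\sigma,\tau$, it is $\Sigma_2^p$-hard to decide whether some index set $Y$ with $u(Y)=\tau$ has no subset $Q$ with $u(Q)=\sigma$.*

*Proof* By complementing variables and discarding trivial instances, assume that $\phi,\psi,t\ge0$. Choose distinct powers of ten $D_i,D'_i$ for each variable $\xi_i$ and $F_j$ for each variable $\zeta_j$, all larger than $t+2\sum_i\phi_i+\sum_j\psi_j$. The numbers are

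$$D_i+\phi_i,\quad D_i,\quad D'_i+\phi_i,\quad D'_i,\quad F_j+\psi_j,\quad F_j,$$

and the targets are

$$\sigma:=\sum_iD_i+\sum_jF_j+t,\qquad \tau:=\sum_i(D_i+D'_i+\phi_i)+\sum_j(2F_j+\psi_j).$$

No carries occur in the digits of the chosen powers. A set $Y$ of sum $\tau$ thus contains both $F_j+\psi_j$ and $F_j$ for every $j$, and exactly one of $D_i+\phi_i$ and $D_i$ for every $i$. Set $\xi_i=1$ if it contains the former, and $\xi_i=0$ otherwise. Every $\xi$ arises in this way: pair $D_i+\phi_i$ with $D'_i$, and $D_i$ with $D'_i+\phi_i$. Finally, $Y$ has a subset of sum $\sigma$ if and only if $\phi\xi+\psi\zeta=t$ for some $\zeta$. □

**Theorem 3** *The decision version of the (MD-FSP$_2$) is $\Sigma_2^p$-complete. It is NP-complete if $c$ is given in unary.*

*Proof* For membership, guess an inequality and $n$ affinely independent tight sets. Its validity is a coNP statement, and it can be checked by dynamic programming if $c$ is unary. NP-hardness in the unary case follows from the proof of Theorem 2. It remains to prove $\Sigma_2^p$-hardness.

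*The knapsack.* Take an instance of Lemma 5. Let $R:=2^{e+1}-1$, where $e$ is the least integer for which $R\ge2(\sigma+\tau+\sum_ju_j)$. Let $\omega:=R+2$ and $c:=\omega R$. The items are:

- the *ladder*, which consists of three regular items of value $2^i$ for each $i=0,\dots,e$;
- a set $O$ of light items of values $u_1,\dots,u_m$;
- an item $g$ of weight $c-(\omega-1)\sigma$ and an item $g'$ of weight $c-(\omega-1)\tau$.

The items $g$ and $g'$ do not fit together, so Lemma 3 describes all feasible sets. Every integer in $[0,R]$ is the value of a subset of the ladder.

*The point.* Let $X_0$ consist of the first item of each ladder value. The following feasible sets are called *base sets*:

- $X_0$ itself;
- $X_0$ with one item replaced by another ladder item of the same value;
- $X_0$ with its item of value $2^{i+1}$ replaced by the two unused items of value $2^i$, for some $i<e$;
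- one fixed set formed by $g$ and ladder items of total value $\sigma-1$.

Let $B$ be the number of base sets and $y^0$ their average. Let $\delta:=1/(B\,c\,n!)$ and $y:=(1+\delta)y^0$.

Consider a valid inequality with integer coefficients and $0<b\le c\,n!$. If some base set is not tight, then $ay\le(1+\delta)(b-1/B)<b$. This applies to $x_j\le1$ and to $wx\le c$, the last base set having weight $c-\omega+\sigma<c$. So $y$ lies in the linear relaxation. By Cramer's rule, every facet with $b>0$ can be written with integer coefficients and $b\le n!$. Hence the violated facets are exactly the facets with $b>0$ for which all base sets are tight.

Scale these facets so that $b=R$. They all have violation $\delta R$, so the deepest one is the one of least norm. Tightness of the base sets forces each ladder coefficient to equal the value of its item, and it forces $a_g=R-\sigma+1$. For $j\in O$, the feasible set formed by $j$ and ladder items of value $R-u_j$ gives $a_j\le u_j$. Let

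$$\Omega:=3\sum_{i=0}^e4^i+(R-\sigma+1)^2+\sum_{j\in O}u_j^2+(R-\tau)^2.$$

We show that some violated facet has $\|a\|_2^2\le\Omega$ if and only if the instance is a yes-instance. The theorem then follows with $\theta:=\delta^2R^2/\Omega$.

*Yes-instances.* Let $Y\subseteq O$ have value $\tau$ and no subset of value $\sigma$. Give the ladder items and the items of $Y$ their values as coefficients. Give $g$ the coefficient $R-\sigma+1$, give $g'$ the coefficient $R-\tau$, and give the other items coefficient zero. By Lemma 3, this inequality is valid with right-hand side $R$.

Its tight sets include the base sets, the set $Y\cup\{g'\}$ and, for each $j\in Y$, a set formed by $j$ and ladder items of value $R-u_j$. By (F2), all these sets are tight for some facet. This facet is violated. It has $a_j=u_j$ on $Y$, and hence $a_{g'}=R-\tau$. Thus $\|a\|_2^2\le\Omega$.

*No-instances.* Let $(a,R)$ be a violated facet. Every $Q\subseteq O$ of value $\sigma$ fits with $g$, so $a(Q)\le\sigma-1$. Every $Y\subseteq O$ of value $\tau$ contains such a $Q$, so $a(Y)\le\tau-1$. Every other set that fits with $g'$ has value at most $\tau-1$, and the ladder attains this value. By (F1), $a_{g'}=R-\tau+1$.

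Now let $j\in O$, and take a tight set containing $j$. If the coefficients of its light items are replaced by their values, then its total is at most $R+1$, by Lemma 3. Hence $a_j\ge u_j-1$. Consequently,

$$\|a\|_2^2\ge\Omega+2(R-\tau)+1-2u(O)>\Omega.\qquad\square$$

## 7 On blossom and subtour inequalities of maximum depth

Let $G=(V,E)$ be a simple graph, and let $E(S)$ be the set of edges with both ends in $S\subseteq V$. The matching polytope is described by nonnegativity, the degree constraints, and the *blossom inequalities*

$$x(E(S))\le(|S|-1)/2\qquad(|S|\ge3\text{ odd}).$$

The forest polytope is described by nonnegativity and the *subtour inequalities*

$$x(E(S))\le|S|-1\qquad(|S|\ge2).$$

Both families can be separated in polynomial time [20, 21]. If $G[S]$ is 2-connected, the subtour inequality of $S$ is a facet. If it is also factor-critical, so is the blossom inequality [21].

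**Theorem 4** *Let $y\in[0,1]^E$, and in the case of blossom inequalities let $y$ satisfy the degree constraints. For either family and every fixed $0<\eta<1/2$, a violated member of maximum Euclidean depth is NP-hard to approximate with ratio $|V|^{1/2-\eta}$. A most violated facet can be found in polynomial time and has ratio at most $\sqrt{3|V|}$. Both statements hold whether we maximize over the whole family or only over its facets.*

*Proof* A most violated facet is given by (F3). Every member $(a,b)$ of either family has $\|a\|_2\le\sqrt3\,b$. A violated member has more than $b$ nonzero coefficients, so $\|a\|_2\ge\sqrt b\ge b/\sqrt{|V|}$. The depth of a violated member is therefore between $1/\sqrt3$ and $\sqrt{|V|}$ times $(ay-b)/b$. This proves the upper bound.

*The graph.* Take an instance of Independent Set, given by a graph $G_0$ on the vertices $1,\dots,\nu$ and an integer $1\le k\le\nu$. Let $\theta:=1/(2\nu)$ and $R:=(6\nu^2)^{\lceil1/\eta\rceil}$. The graph $G$ contains a path $s,o,t$. For each $i$, it also contains an $s$–$t$ path, called *ear* $i$, with a set $V_i$ of $2R$ new inner vertices. For each edge $ij$ of $G_0$, we add all edges between $V_i$ and $V_j$ and set $y=0$ on them.

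*The point.* For blossom inequalities, $y$ alternates $\theta,1-\theta,\dots,\theta$ along each ear, and $y_{so}=y_{ot}=\frac12\big(1-(k-\frac12)\theta\big)$. The degree constraints hold, with equality on every $V_i$. For subtour inequalities, $y$ equals $\theta$ on the first edge of each ear and 1 on its other edges, with $y_{so}=1$ and $y_{ot}=1-(k-\frac12)\theta$.

Suppose that $s,t\in S$. The *contribution* of ear $i$ is the $y$-value of its edges inside $S$, minus $|S\cap V_i|/2$ for blossoms, or minus $|S\cap V_i|$ for subtours. If $V_i\subseteq S$, the contribution is $\theta$. We claim that otherwise it is at most zero.

For subtours, this holds because at most $|S\cap V_i|$ edges of the ear lie inside $S$. For blossoms, sum the degree equations over $S\cap V_i$. Twice the contribution then equals the value of the end edges of the ear that lie inside $S$, minus the value of the ear edges joining $S\cap V_i$ to $V_i\setminus S$. Each end edge inside $S$ has value $\theta$ and starts a run of vertices of $S$. That run ends with its own leaving edge, of value at least $\theta$. The claim follows.

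Next, every violated set $S$ contains $s$, $o$ and $t$. For blossoms, the support of $y$ on $S$ is otherwise bipartite, and then the degree constraints imply the inequality. For subtours, the support is a forest if $s$ or $t$ is missing. If only $o$ is missing, the violation is at most $-1+\nu\theta<0$.

If $S$ contains $s$, $o$, $t$ and exactly $r$ of the sets $V_i$, its violation is therefore at most $(r-k+\frac12)\theta$, with equality if $S$ contains no other vertices.

*The gap.* If $G_0$ has an independent set of size $k$, let $S$ consist of $s,o,t$ and the corresponding ears. The graph $G[S]$ is an odd cycle with open odd ears attached, so it is 2-connected and factor-critical. It has at most $5\nu R$ edges. This gives a facet of depth at least $\theta/(2\sqrt{5\nu R})$.

Otherwise, every violated set contains at least $k$ of the sets $V_i$, and two of them are completely joined. It thus spans at least $4R^2$ edges, and its depth is at most $\nu\theta/(2R)$.

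The quotient of the two bounds is $\sqrt{R/(5\nu^3)}$. It exceeds $|V|^{1/2-\eta}$, because $|V|\le5\nu R$ and $R^\eta>5\nu^2$. □

It is instructive to see why cover and clique inequalities behave differently. Suppose that, for a family of inequalities $x(S)\le b$, we can maximize $v(S)-b$ for *every* rational vector $v$. If the maximum depth is $d>0$, all the points $(|S|,\,y(S)-b)$ lie on or below the strictly concave curve $k\mapsto d\sqrt k$. A deepest member is therefore a vertex of their upper convex hull, and this hull can be traced with $O(n)$ calls at vectors $v=y-\lambda\mathbf 1$. This is a standard argument for two-parameter objectives (see, e.g., [16]). It applies to covers and to cliques, given a knapsack or a maximum-weight clique solver. It does not apply to the separation algorithms for blossoms and subtours, which cannot handle the negative components of $y-\lambda\mathbf 1$.

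## 8 Conclusions

The agreement between depth and violation found in [7] for cover inequalities does not extend to facets. For the knapsack polytope, the depth criterion turns a pseudopolynomial problem into a strongly NP-hard one with approximation threshold $n^{1/2}$, up to a factor $n^\eta$. With binary weights, it makes the problem $\Sigma_2^p$-complete. For the matching and forest polytopes, unless P = NP, no polynomial-time algorithm improves on the worst-case exponent achieved by a most violated facet.

Our results are worst-case statements, and the algorithm of Section 4 relies on the ellipsoid method. We have not tested it computationally. It remains open whether its factor $n^\eta$ can be replaced by a constant, and whether the (MD-FSP$_\infty$), for which Theorem 1 gives ratio $O(n^\eta)$, can be solved exactly in pseudopolynomial time.
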